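# Bosons and Fermions Separate at Moments of Order $l^k$ in the Embedded GUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ particles in $l$ levels with a random hermitian $k$-body potential, each fixed moment of the level density has the same limit $l\to\infty$ for bosons and fermions. We find, for fixed $k<m$, how far this extends to moments of growing order $2n$. If $n\to\infty$ with $n=o(l^k)$, the $2n$-th root of the moment tends to the edge of the limiting density for both statistics. If $n$ is a large multiple of $l^k$, the bosonic moment is exponentially larger than the fermionic one. In the semi-circular domain $k<m<2k$ we locate the breakdown exactly, by finding the large deviation rate for an abnormally low ground state energy. The rate is explicit for bosons, and for fermions with $m=k+1$. It jumps at the spectral edge, so the moments undergo a first-order transition. For $m=k+1$ the critical order for fermions is exactly $m$ times that for bosons.

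---

***Introduction.*** Canonical random matrix theory models a system of $m$ particles as if all of them interacted at once. The embedded ensembles of Mon and French [1] instead let a random $k$-body potential act on $m$ particles in $l$ levels. Most of what is known about their level density comes from its moments. The fourth moment of the embedded Gaussian Unitary Ensemble (GUE) was found in [2, 3]. Small and Müller [4, 5] reached the eighth with particle diagrams, which isolate the leading power of $l$. They observed that multiple occupancy always loses a power of $l$, so bosons and fermions share all their limiting moments. Later work on the $q$-normal density [6, 7] lets $m$ and $k$ grow, but still keeps the order of the moment fixed. Fluctuations of the extreme eigenvalue have been studied numerically [8].

Here we ask how high the order $2n$ can be before the discarded diagrams change the exponential growth of the moments. For every fixed $k<m$ the scale is $d\sim l^k/k!$, the number of $k$-particle states (Theorem 1). For $k<m<2k$ we also find the constant (Theorems 2 and 3). For example, three particles with two-body forces keep the semi-circular growth rate up to $n\approx1.29\,d$ if they are bosons, and exactly three times as far if they are fermions.

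Theorem 1 includes convergence of the norm to the spectral edge. For $m<2k$ this also follows from [9]. When each $k$-tuple of particles has its own *independent* GUE matrix, the limiting distribution and norm are known [10, 11], but here one matrix is used for every tuple. The closest large deviation results concern finite-rank deformations of the GUE [12, 13], Kronecker matrices with coefficients of fixed size, and polynomials in Gaussian matrices [14]. In those models the speed is proportional to the dimension of the matrix. Here the speed is $l^k$ while the dimension grows as $l^m$, and the rate depends on the particle statistics.

***The Embedded GUE.*** Fix $1\le k<m$ and let $l\to\infty$. Let $\mathcal H_j$ be the symmetric (bosons) or antisymmetric (fermions) subspace of $(\mathbb C^l)^{\otimes j}$, and put
$$d=\dim\mathcal H_k,\qquad N=\dim\mathcal H_m,\qquad D=\binom mk .$$
Write $\Pi$ and $P$ for the projections onto $\mathcal H_k$ and $\mathcal H_m\subset\mathcal H_k\otimes\mathcal H_{m-k}$. An operator $M$ on $\mathcal H_k$ always acts on the first of these two factors. Its embedding in $\mathcal H_m$ is
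$$V(M)=\sum_{\boldsymbol j,\boldsymbol i}M_{\boldsymbol{ji}}\,a^\dagger_{\boldsymbol j}a_{\boldsymbol i}=D\,PMP, \tag{1}$$
where the $a^\dagger_{\boldsymbol j}$ create an orthonormal basis of $\mathcal H_k$. For bosons this is the convention of [3, 7].

The embedded GUE is $V=V(G)$, where $G$ is hermitian with density proportional to $\exp(-\frac d2\operatorname{tr}G^2)$. Since $V$ and $-V$ have the same law, we may study the largest eigenvalue $\lambda_1(V)$ in place of the ground state. We measure the moments by
$$\varrho_n=\Big(\frac1N\operatorname{tr}\overline{V^{2n}}\Big)^{1/2n}, \tag{2}$$
where the bar is the ensemble average. Normalizing by the second moment, as in [4], only divides $\varrho_n$ by $\sqrt D+o(1)$.

A unit vector $\psi\in\mathcal H_m$ has a reduced density matrix $\rho$ on $\mathcal H_k$ of trace one, and $\langle\psi,V(M)\psi\rangle=D\operatorname{tr}\rho M$. For fermions there is the classical bound (cf. [15])
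$$\rho\le\frac1{k+1}. \tag{3}$$
To see this, expand $\psi=\sum\psi_I\otimes e_I$ and a unit vector $q=\sum q_I\otimes e_I\in\mathcal H_{m-k}$ in a basis of the last $m-k-1$ factors. Each $\psi_I$ describes $k+1$ fermions. By the Pauli principle its contraction with $q_I$ has norm at most $\|\psi_I\|\|q_I\|/\sqrt{k+1}$, and Cauchy–Schwarz gives (3).

Let $\Gamma_l=\max_\psi D^2\operatorname{tr}\rho^2$, which is nondecreasing in $l$, and let $\Gamma$ be its limit. A condensate $\varphi^{\otimes m}$, a Slater determinant and (3) give
$$\Gamma_{\rm B}=D^2,\qquad D\le\Gamma_{\rm F}\le \frac{D^2}{k+1}. \tag{4}$$
For the maximizing $\psi$, the variable $\langle\psi,V\psi\rangle$ is Gaussian with variance $\Gamma_l/d$. Also, $\|V\|$ is $\sqrt\Gamma$-Lipschitz in the Hilbert–Schmidt norm $\|G\|_2$, so it exceeds its mean by $y$ with probability at most $e^{-dy^2/2\Gamma}$. Therefore
$$\Big(\frac{(2n-1)!!}{N}\Big)^{1/2n}\sqrt{\frac{\Gamma_l}{d}}\;\le\;\varrho_n\;\le\;\overline{\|V\|}+(n!)^{1/2n}\sqrt{\frac{2\Gamma}{d}}. \tag{5}$$

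***Moments of Growing Order.*** To use (5) we need $\overline{\|V\|}$. We find it by representing the Gaussian variables by oscillators. For related uses of Fock spaces and Toeplitz algebras in norm estimates see [16, 17].

Take Bose oscillators $b_{ij}$ with $i,j\in\{1,\dots,l\}^k$. The operators $X_{ij}=l^{-k/2}(b^\dagger_{ij}+b_{ji})$ commute, and in the vacuum they have the law of a GUE matrix. We may thus take $G=(l^k/d)^{1/2}\,\Pi X\Pi$. For an ordered $k$-tuple $\alpha$ of distinct factors of $(\mathbb C^l)^{\otimes m}$, let $E^\alpha_{ij}$ be $|i\rangle\langle j|$ on those factors. On them $X$ acts as $A_\alpha+A_\alpha^\dagger$, where $A_\alpha=l^{-k/2}\sum E^\alpha_{ij}b^\dagger_{ij}$. We have
$$A_\alpha^\dagger A_\beta=l^{-k}\sum E^\alpha_{ji}E^\beta_{ij}+l^{-k}\sum E^\alpha_{ji}E^\beta_{i'j'}\,b^\dagger_{i'j'}b_{ij}. \tag{6}$$

The first sum is a partial trace, over $k$ auxiliary factors, of the product of their swaps with $\alpha$ and with $\beta$. It is therefore a permutation times $l^{\gamma}$, where $\gamma$ counts the cycles inside the auxiliary factors. Since $\gamma=k$ only for $\alpha=\beta$, the first term is $\delta_{\alpha\beta}+O(1/l)$ in norm.

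The second term equals $A_\beta A_\alpha^\dagger$ if the tuples are disjoint. In general its action on one quantum is a tensor product over the $m$ factors. A factor in only one tuple contributes an isometry or its adjoint, and a factor in both contributes $1/l$ times a swap. If the tuples meet, its norm on states with $\nu$ quanta is thus at most $\nu/l$.

Now fix a free ultrafilter on the values of $l$. The *limit space* is the Hilbert space of bounded sequences of vectors carrying $o(l)$ quanta, with the limiting inner product, after removing null sequences and completing. The $A_\alpha$ and all bounded sequences of deterministic matrices act on it. There (6) becomes
$$A_\alpha^\dagger A_\beta=\delta_{\alpha\beta}+\mathbf 1_{\alpha\cap\beta=\emptyset}\,A_\beta A_\alpha^\dagger, \tag{7}$$
and $A_\alpha,A_\beta$ commute for disjoint tuples.

Let $\Phi$ be a fixed polynomial in the $A_\alpha+A^\dagger_\alpha$ and in bounded deterministic matrices. Along the ultrafilter,
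$$\lim\overline{\|\Phi\|}\le\|\Phi\|_{\text{limit space}}. \tag{8}$$
Indeed, take $\nu=\lfloor\sqrt l\rfloor$. The average of $\operatorname{tr}(\Phi^\dagger\Phi)^\nu$ is a sum of $l^m$ vacuum expectations. Each involves only $O(\nu)$ quanta, and $l^{m/2\nu}\to1$.

For a $k$-element set $S$, let $C_S=k!^{-1/2}\sum A_\alpha$, summed over the orderings of $S$. In the limit space $V$ is the restriction of $\sum_S(C_S+C_S^\dagger)$ to the range of $P$. By (7) the $C_S$ are isometries. Two distinct ones have orthogonal ranges if their sets meet. Otherwise each commutes with the other and with its adjoint.

Consider the monoid with one generator for each $S$, in which disjoint sets commute. Crisp and Laca [18] proved that its left shifts on $\ell^2$ are universal for these relations: the map sending each shift to $C_S$ extends to a representation of the $C^*$-algebra they generate. Hence $\|V\|\le\|Z\|$ in the limit space, where $Z$ is the sum of the shifts and their adjoints.

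Normal ordering with (7) shows that the fixed moments of $V$ converge, for both statistics, to those of $Z$ at the empty word. As $Z$ is the adjacency operator of a connected graph of bounded degree, $\|Z\|$ is the growth rate of these moments. It is thus the edge $E_*$ of the limiting level density. For $m<2k$ the graph is the rooted $D$-ary tree, the density is a semi-circle, and $E_*=2\sqrt D$.

The ultrafilter was arbitrary, so (8) gives $\limsup\overline{\|V\|}\le E_*$. The upper bound in (5), with $n$ large and fixed, gives $\liminf\overline{\|V\|}\ge E_*$. Since $\varrho_n$ is nondecreasing in $n$, concentration and (5) now prove the following.

**Theorem 1.** *Fix $1\le k<m$. For both statistics $\|V\|\to E_*$ in probability, and $\varrho_n\to E_*$ whenever $n\to\infty$ with $n=o(l^k)$. If $n/d\to t\in(0,\infty)$, then*
$$\sqrt{2\Gamma t/e}\le\liminf\varrho_n\le\limsup\varrho_n\le E_*+\sqrt{2\Gamma t/e}. \tag{9}$$
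*By (4), for large $t$ the bosonic moment exceeds the fermionic one by a factor exponential in $n$.*

In [5] the bosonic potential keeps only the terms without repeated indices. The statements about $\varrho_n$ hold for that convention too. Dropping terms can only lower the even moments, by Jensen's inequality. It leaves their limits at fixed order unchanged, because the dropped part has vanishing second moment. The lower bound in (9) comes from $\varphi^{\otimes m}$ with $\varphi$ spread evenly over all levels. From now on we use (1).

***The Semi-Circular Domain.*** For the rest of the calculation let $k<m<2k$, so that $D\ge3$. We parametrize energies above the edge by
$$x=u+\frac Du,\qquad \omega=u+\frac1u,\qquad u>\sqrt D. \tag{10}$$

Regard $\zeta\in\mathcal H_k\otimes\mathcal H_{m-k}$ as a rectangular matrix, with trace norm $\|\zeta\|_1$, operator norm $\|\zeta\|_\infty$ and Hilbert space norm $\|\zeta\|$. For an operator $B$ on $\mathcal H_k$,
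$$|\langle\zeta,\xi\rangle|\le\|\zeta\|_1\|\xi\|_\infty,\qquad \|B\zeta\|_1\le\|B\|_2\|\zeta\|,\qquad \|B\zeta\|\le\|B\|_2\|\zeta\|_\infty. \tag{11}$$

Let $\mathcal P$ be the set of *product states* $\Pi(y\otimes z)$, where $y$ and $z$ are unit tensors of orders $j$ and $k-j$, with $0<j<k$. At any fixed accuracy, both $\mathcal P$ and the unit sphere of $\mathcal H_{m-k}$ have nets of size $e^{O(l^{k-1})}=e^{o(d)}$. Put
$$[\zeta]=\sup\{|\langle p\otimes q,\zeta\rangle| : p\in\mathcal P,\ q\in\mathcal H_{m-k},\ \|q\|=1\}.$$

On $\mathcal H_k\otimes\mathcal H_{m-k}$ define the exchange operator $W=DP-1$. It is a signed sum of $D-1$ permutations. Each exchanges $j$ of the first $k$ factors with $j$ of the others, where $0<j\le m-k<k$. We claim that
$$\|W\zeta\|_\infty\le D\sqrt{[\zeta]\,\|\zeta\|_1}. \tag{12}$$
Let $\pi$ be one of these permutations, and let $w\in\mathcal H_k$ and $q\in\mathcal H_{m-k}$ be unit vectors. Take the Schmidt decompositions of $w$ and $q$ between their exchanged and unexchanged factors. This gives a Schmidt decomposition $\pi(w\otimes q)=\sum_\mu\sigma_\mu\,p_\mu\otimes q_\mu$ with $\Pi p_\mu\in\mathcal P$. The numbers $|\langle p_\mu\otimes q_\mu,\zeta\rangle|$ have maximum at most $[\zeta]$ and sum at most $\|\zeta\|_1$. Cauchy–Schwarz gives (12).

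Whenever the inverses exist, put
$$R=(\omega-G)^{-1},\qquad Y=uR-1,\qquad \mathcal G=DP(x-V)^{-1}P,$$
and define $T$ by $\mathcal G=R+uRTR$. Since $D\omega-x=(D-1)u$ and $W=D-1$ on $\mathcal H_m$, we have an identity of Ihara–Bass type (cf. [19]),
$$(x-V)\psi=(1-WY)R^{-1}\psi\qquad(\psi\in\mathcal H_m). \tag{13}$$
It gives $(1-WY)R^{-1}\mathcal G=1+W$, and hence $(1-WY)T=W$. As $W$ is invertible,
$$T=(1-WY)^{-1}W. \tag{14}$$

**Lemma.** *Fix a compact interval of energies $x>E_*$. There are $\epsilon_l\to0$ such that, with probability tending to one, $\|G\|\le2+\epsilon_l$, $\|V\|\le E_*+\epsilon_l$, and throughout the interval*
$$\|(T-W)\zeta\|_\infty\le\epsilon_l\|\zeta\|_1\quad\text{for all }\zeta, \tag{15}$$
$$|\langle p,Yp'\rangle|\le\epsilon_l\quad\text{for all }p,p'\in\mathcal P. \tag{16}$$

*Proof.* The bound on $\|G\|$ is classical, and that on $\|V\|$ is Theorem 1. Given these, $T$ and $Y$ are uniformly Lipschitz in $x$. It suffices to treat one $x$ and one fixed accuracy $\delta$.

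For (16), note that $d^{-1}\operatorname{tr}R\to1/u$ by the semi-circle law. Condition on typical eigenvalues of $G$. Concentration on the unitary group bounds the failure probability for one pair $p,p'$ by $e^{-\kappa d}$, with $\kappa=\kappa(\delta)>0$. A union bound over a net finishes this part.

Statement (15) says that $\|Q'(T-W)Q\|$ is uniformly small, where $Q=1\otimes|q\rangle\langle q|$ and $Q'=1\otimes|q'\rangle\langle q'|$ for unit vectors $q,q'\in\mathcal H_{m-k}$. Fix deterministic sequences $q,q'$ and work in the limit space. There $G=c+c^\dagger$, with $c=\sqrt{k!}\,\Pi A_\alpha\Pi$ and $\alpha=(1,\dots,k)$. We have
$$c^\dagger c=1,\qquad c^\dagger Wc=0,\qquad c^\dagger WQ=c^\dagger WQ'=0. \tag{17}$$
The first two follow from (7), because $\pi A_\alpha=A_{\pi\alpha}\pi$ for every permutation $\pi$, and any two tuples meet.

For the last, let $\pi$ move the set $\{1,\dots,k\}$. Then $Q_\pi=\pi Q\pi^{-1}$ is a rank-one projection on a set of factors that meets $\alpha$, tensored with the identity. Its normalized partial trace $l^{-k}\sum E^\alpha_{ji}Q_\pi E^\alpha_{ij}$ has norm at most $1/l$. Thus $\|A^\dagger_\alpha Q_\pi\|\le\sqrt{\nu/l}$ on states with $\nu$ quanta, which proves (17).

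Put $C=DPcP$. Then $V=C+C^\dagger$, and $C^\dagger C=DP$ by (17). This gives
$$x-V=u(1-C^\dagger/u)(1-C/u),\qquad R^{-1}=u(1-c^\dagger/u)(1-c/u),$$
with invertible factors. Take $\xi$ and $\eta$ in the ranges of $Q$ and $Q'$, and write $\hat\xi=(1-c/u)\xi$ and $\hat\eta=(1-c/u)\eta$. By (17), $c^\dagger W\hat\xi=0$, so $C^\dagger P\hat\xi=Pc^\dagger\hat\xi$. Hence $PR^{-1}\xi=u(1-C^\dagger/u)P\hat\xi$, and likewise for $\eta$. Consequently
$$\langle\eta,R^{-1}\mathcal GR^{-1}\xi\rangle=u\langle\hat\eta,(1+W)\hat\xi\rangle=\langle\eta,R^{-1}\xi\rangle+u\langle\eta,W\xi\rangle .$$
So $Q'(T-W)Q=0$ in the limit space.

Now replace $(x-V)^{-1}$ in the definition of $T$ by a polynomial that approximates it to accuracy $\delta$ on a neighbourhood of $[-E_*,E_*]$. By (8) the resulting $\|Q'(T-W)Q\|$ has mean $O(\delta)$ for large $l$. This is uniform in $q,q'$, since the sequences were arbitrary. On the set $\|G\|\le3$ this norm is Lipschitz in $G$, with a constant independent of $l$. By Gaussian concentration it is $O(\delta)$ there, except with probability $e^{-\kappa d}$. A union bound over nets for $q,q'$ proves (15). ∎

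Call a matrix *typical* if it satisfies the conclusions of the Lemma. By Gaussian isoperimetry, for fixed $h$ and large $l$,
$$G=G_0+B,\qquad G_0\text{ typical},\qquad\|B\|_2\le h, \tag{18}$$
except with probability $e^{-dh^2/2}$. This lets us use the Lemma inside exponentially rare events. Below, $R_0,Y_0,\mathcal G_0,T_0,V_0$ refer to $G_0$.

***Large Deviations of the Ground State.*** Define
$$f_u(s)=\tfrac12u^2s^2+s+\log(1-s)\qquad(0\le s\le1-u^{-2}), \tag{19}$$
continued as a constant for larger $s$ and as zero for $s<0$. Let
$$I(x)=\inf\{\operatorname{tr}f_u(M) : M\ge0,\ \lambda_1(V(M))\ge1\}, \tag{20}$$
where $M$ ranges over $k$-body operators on any finite number of levels. We shall prove that
$$\lim_{l\to\infty}\frac1d\log\Pr\big(\lambda_1(V)\ge x\big)=-I(x)\qquad(x>E_*). \tag{21}$$

We first record some properties of $I$. The expression in (19) increases up to its maximum at $s=1-u^{-2}$, so $f_u(s)$ is nondecreasing in both $s$ and $u$. Its power series shows that $f_u(s)/s^2$ is nonincreasing for $s>0$. For $u'>u$ and $s\ge0$ it follows that
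$$0\le f_{u'}(s)-f_u(s)\le\tfrac12(u'^2-u^2)\min(s,1)^2\le\frac{u'^2-u^2}{2f_u(1)}\,f_u(s).$$
So $I$ is continuous and nondecreasing. The projection onto one occupation-number state is admissible in (20), whence $I(x)\le f_u(1)$. Finally, rescaling the positive part of a hermitian $M$ shows that
$$\lambda_1(V(M))\ge1-\epsilon\quad\Longrightarrow\quad\operatorname{tr}f_u(M)\ge(1-\epsilon)^2I(x). \tag{22}$$

We need one result about the canonical GUE, due to Maïda [12] in rank one and to Guionnet and Husson [13, Propositions 1 and 7] in general. Let $\Theta$ be deterministic and supported on an $r$-dimensional subspace, with fixed eigenvalues $\theta_1\ge\dots\ge\theta_r\ge0$ there. The top $r$ eigenvalues of $G+\Theta$ satisfy a large deviation principle at speed $d$ on $y_1\ge\dots\ge y_r\ge2$. In our normalization the rate is
$$\sum_j\big[I_0(y_j)-J(\theta_j,y_j)+\tfrac12\theta_j^2\big],$$
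where, for $y=v+1/v$ with $v\ge1$,
$$I_0(y)=\frac{v^2}2-\frac1{2v^2}-2\log v,\qquad J(\theta,y)=\begin{cases}\theta^2/2,&\theta v\le1,\\ \theta y-1-\log(\theta v)-\frac1{2v^2},&\theta v>1.\end{cases}$$
The bracket equals $f_v(1-\theta/v)$ for $v\ge\theta$, and on $v\ge u$ it is smallest at $v=\max(u,\theta)$. The $r$-th largest eigenvalue therefore satisfies
$$\lim\frac1d\log\Pr\big(\lambda_r(G+\Theta)\ge\omega\big)=-\sum_{j=1}^rf_u(1-\theta_j/u). \tag{23}$$

*Upper bound in (21).* Fix $x_*>E_*$, with parameters $u_*,\omega_*$. Fix a small $\delta>0$, and $h$ with $h^2/2>I(x_*)$. We may assume (18). We may also assume $\lambda_1(G)\le\omega_*-\delta$, because by (23) the rate of the contrary event tends to $f_{u_*}(1)\ge I(x_*)$ as $\delta\to0$.

Suppose that $x=\lambda_1(V)\ge x_*$. Then $x$ lies in the compact interval $[x_*,D\omega_*]$, to which we apply the Lemma. At this energy $R$ is positive, and $R$, $R^{-1}$ and $T_0$ are bounded. The hermitian matrix $\Delta=Y-Y_0=uRBR_0$ has $\|\Delta\|_2=O(1)$. By (13) and (14), the eigenvector of $V$ gives a unit vector $\eta$ with
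$$\eta=T_0\Delta\eta. \tag{24}$$

We reduce (24) to boundedly many product states by the energy increment argument of weak regularity [20]. Fix a small $\epsilon>0$. The constants in $O(\epsilon)$ below do not depend on $\epsilon$, and $l$ is large.

Start with the subspace $L=0$ of $\mathcal H_k$, and write $P_L$ for its projection. While some $p\in\mathcal P$ has $\|\Delta(1-P_L)p\|>\epsilon^2$, adjoin $p$ to $L$. Each step raises $\|\Delta P_L\|_2^2$ by at least $\epsilon^4$, so the process stops with $r=\dim L=O(\epsilon^{-4})$. Each new $p$ is at distance at least $\epsilon^2/\|\Delta\|$ from the preceding span. Unit vectors of $L$ are thus combinations of $r$ product states, with coefficients bounded independently of $l$. By (16), $\|P_LY_0P_L\|=o(1)$.

For any unit vector $\xi$, the vector $\zeta=(1-P_L)\Delta\xi$ has $[\zeta]\le\epsilon^2$ and $\|\zeta\|_1=O(1)$. So $\|W\zeta\|_\infty=O(\epsilon)$ by (12). Put $W_L=P_LWP_L$, and write $W-W_L=W(1-P_L)+(1-P_L)WP_L$. Then (11) and (15) give
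$$\|\Delta(T_0-W_L)\Delta\|=O(\epsilon).$$
Set $\eta'=W_L\Delta\eta$. Multiplying (24) by $\Delta$ gives $\Delta\eta=\Delta\eta'+O(\epsilon)$. By (24) again, $\|\eta'\|$ is bounded away from zero. With $R_L$ the compression of $R$ to $L$,
$$\eta'=W_L\Delta\eta'+O(\epsilon)=W_L(uR_L-1)\eta'+O(\epsilon). \tag{25}$$

On $L$ define $\Theta=R_L^{-1}$ and $M=1-\Theta/u$, and extend both by zero. Their norms are bounded independently of $\epsilon$. Put $\chi=uR_L\eta'$ and $\psi'=DPM\chi\in\mathcal H_m$. Equation (25) reads $(1-M)\chi=W_LM\chi+O(\epsilon)$, that is, $P_L\psi'=\chi+O(\epsilon)$. Hence $\|\psi'\|$ is bounded away from zero, and
$$V(M)\psi'=DPMP_L\psi'=\psi'+O(\epsilon).$$
So $\lambda_1(V(M))\ge1-O(\epsilon)$. Moreover $(\omega-G-\Theta)Rw=0$ for every $w\in L$, so $\omega$ is an eigenvalue of $G+\Theta$ with multiplicity at least $r$. Using (22), we have shown
$$\lambda_r(G+\Theta)\ge\omega,\qquad\sum_{j=1}^rf_u(1-\theta_j/u)\ge(1-O(\epsilon))\,I(x_*). \tag{26}$$

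The pair $(u,\Theta)$ depends on $G$, so we discretize it. Round $u$ and the $\theta_j$ to a fine grid independent of $l$. The eigenvectors of $\Theta$ are bounded combinations of $r$ product states, so their possible frames have a net of size $e^{o(d)}$. For a fine enough grid and net, (26) implies one of $e^{o(d)}$ events of the form in (23). Each has deterministic parameters and rate at least $(1-O(\epsilon))I(x_*)$. By unitary invariance their probabilities depend only on the finitely many grid values. A union bound, followed by $\epsilon\to0$ and $\delta\to0$, proves the upper bound.

*Lower bound in (21).* Fix an admissible $M$ on $l_0$ levels. Fix a unit $m$-particle vector $\psi_0$ on those levels with $\langle\psi_0,M\psi_0\rangle\ge1/D$. We may assume $M\le1$, since otherwise a rank-one projection costs no more. Let $L$ be the $k$-particle space of these levels, $r=\dim L$, and $\Theta=u(1-M)$ on $L$.

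By (23), the rate of the event $\lambda_r(G+\Theta)\ge\omega+\epsilon$ tends to $\operatorname{tr}f_u(M)$ as $\epsilon\to0$. It suffices to show that, conditionally on this event, $\lambda_1(V)>x$ with probability tending to one.

Taking $h$ large, we may again assume (18). Let $F$ be the span of the top $r$ eigenvectors of $G+\Theta$. The conditional law is invariant under unitaries that fix $L$ pointwise. By concentration on the sphere and a net for $\mathcal P$, we may assume $\langle p,(1-P_L)w\rangle=o(1)$ uniformly over $p\in\mathcal P$ and unit $w\in F$.

The map $P_L:F\to L$ is either onto or has a kernel. In both cases there is a unit vector $\chi\in F\otimes\mathcal H_{m-k}$ with $P_L\chi=\tau\psi_0$ for some $\tau\in[0,1]$. It satisfies $\|\chi\|_1\le\sqrt r$ and
$$\langle\chi,(\omega-G)\chi\rangle\le\langle\chi,\Theta\chi\rangle-\epsilon\le u(1-1/D)\tau^2-\epsilon. \tag{27}$$
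Put $\eta=(1-1/D)\tau\psi_0$ and
$$\zeta=\chi-uR_0\eta=\frac\tau D\psi_0+(1-P_L)\chi-Y_0\eta .$$
The last two terms have bounded trace norm and $[\,\cdot\,]=o(1)$. For $Y_0\eta$ this follows from (16), since $L$ is spanned by fixed product states. The operator $W$ maps the first term to $\eta$. So (12) and (15) give $\|T_0\zeta-\eta\|_\infty=o(1)$.

Our trial state is
$$\psi=\mathcal G_0R_0^{-1}\zeta=\zeta+uR_0T_0\zeta\in\mathcal H_m .$$
It has bounded norm, and $\|\psi-\chi\|_\infty=o(1)$. By (11), $\langle\psi,B\psi\rangle=\langle\chi,B\chi\rangle+o(1)$, and
$$\frac1D\langle\psi,(x-V_0)\psi\rangle=\langle R_0^{-1}\zeta,\psi\rangle=\langle\chi,(\omega-G_0)\chi\rangle-u\langle\eta,\chi\rangle+o(1).$$
Here $\langle\eta,\chi\rangle=(1-1/D)\tau^2$. Subtracting the term in $B$ and using (27), we obtain $\langle\psi,(x-V)\psi\rangle\le-D\epsilon+o(1)$. So $\lambda_1(V)>x$, and (21) is proved.

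***Bosons and Fermions.*** It remains to evaluate (20). We always have $\lambda_1(V(M))\le D\|M\|$, so $I\ge f_u(1/D)$. Bosons attain this when $M$ is $1/D$ times the projection onto the condensate $\varphi^{\otimes k}$. Thus $I_{\rm B}=f_u(1/D)$.

For fermions, take $M=1/D$ on the $D$ states that $k$ particles can form in $m$ levels. This gives $I_{\rm F}\le DI_{\rm B}$. Conversely, by (3) the top $k+1$ eigenvalues of an admissible $M$ have mean at least $1/D$. Hence
$$I_{\rm F}\ge\min\Big\{\sum_{j=1}^{k+1}f_u(s_j) : s_j\ge0,\ \sum_j s_j=\frac{k+1}D\Big\}. \tag{28}$$
The function $f_u$ is convex on $[0,1-1/u]$ and concave on $[1-1/u,1]$. If $m\ge k+2$, then $k\ge3$ and $(k+1)/D\le2/5<1-1/u$. Jensen's inequality then gives $I_{\rm F}\ge(k+1)I_{\rm B}$.

If $m=k+1$, then $D=m$ and the $s_j$ sum to one. By concavity we may assume that at most one exceeds $1-1/u$. By convexity we may then take all but the largest to be equal. We are left with $f_u(s)+(m-1)f_u(s')$, where $1/m\le s\le1$ and $s'=(1-s)/(m-1)$. For $s<1-u^{-2}$ its derivative is
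$$(s-s')\Big(u^2-\frac1{(1-s)(1-s')}\Big).$$
The last factor decreases with $s$, and for larger $s$ the derivative is nonpositive. The minimum is therefore at an endpoint. The endpoint values are $mI_{\rm B}$ and $f_u(1)$, and we have seen that both are attained in (20).

The difference $f_u(1)-mI_{\rm B}$ increases with $u^2$, with derivative $\frac12[(1-u^{-2})^2-1/m]>0$. At $u^2=m$ it exceeds $(m-1)/2-\log m$, which is positive for $m\ge4$. For $m=3$ and $u=2$ it is $0.4887\ldots-0.4502\ldots>0$. We arrive at the following result.

**Theorem 2.** *Fix $k<m<2k$, and let $x=u+D/u$ with $u>\sqrt D$. The ground state energy lies at or below $-x$ with probability $e^{-dI(x)+o(d)}$, where $I$ is given by (20). For bosons,*
$$I_{\rm B}(x)=\frac{u^2}{2D^2}+\frac1D+\log\Big(1-\frac1D\Big). \tag{29}$$
*For fermions with $m=k+1$,*
$$I_{\rm F}(x)=\min\Big\{mI_{\rm B}(x),\ \frac{u^2}2-\frac1{2u^2}-2\log u\Big\}. \tag{30}$$
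*This equals $mI_{\rm B}(x)$ for all $x$ if $m\ge4$, and for $u\ge2$ if $m=3$. For fermions with $m\ge k+2$ we have $(k+1)I_{\rm B}\le I_{\rm F}\le DI_{\rm B}$.*

For the canonical GUE the rate vanishes continuously at the edge. Here, as $x\downarrow E_*$, even the smaller rate $I_{\rm B}$ tends to $\frac3{2D}+\log(1-\frac1D)>0$.

We now return to the moments. Let $\lambda_+=\max(\lambda_1(V),0)$. By symmetry,
$$N^{-1}\overline{\lambda_+^{2n}}\le\varrho_n^{2n}\le2\,\overline{\lambda_+^{2n}},\qquad \overline{\lambda_+^{2n}}=\int_0^\infty2nx^{2n-1}\Pr(\lambda_1(V)\ge x)\,dx .$$
Let $n/d\to t>0$. Laplace's method applies, because the probability is monotone in $x$, the rate is continuous above $E_*$, and the Gaussian tail bound used in (5) controls large $x$. We also know that $\liminf\varrho_n\ge E_*$. Therefore
$$\lim\varrho_n=\max\Big\{E_*,\ \sup_{x>E_*}x\,e^{-I(x)/2t}\Big\}. \tag{31}$$
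The second entry exceeds the first exactly when $t$ exceeds
$$t_c=\min_{x>E_*}\frac{I(x)}{2\log(x/E_*)}. \tag{32}$$
Since $I\ge I_{\rm B}$, this quotient diverges both at the edge and at infinity. The minimum is thus positive and is attained at some $x_c>E_*$. Inserting $x_c$ in (31) shows that the limit leaves $E_*$ with positive slope.

Theorem 2 compares the two critical values directly, except when $m=3$. In that case the bosonic quotient, and hence the fermionic one, exceeds $4$ for $u\le2$: there $I_{\rm B}>0.094$ and $2\log(x/E_*)<0.021$. At $u=4$ the bosonic quotient is $1.293\ldots<4/3$. Both minima therefore lie in $u\ge2$, where $I_{\rm F}=3I_{\rm B}$.

**Theorem 3.** *Fix $k<m<2k$, and let $n/d\to t\in(0,\infty)$. Then $\varrho_n$ has the limit (31). It equals the semi-circular value $2\sqrt D$ if and only if $t\le t_c$, and it has a kink at $t_c>0$. The critical values satisfy*
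$$(k+1)\,t_c^{\rm B}\le t_c^{\rm F}\le D\,t_c^{\rm B}.$$
*In particular $t_c^{\rm F}=m\,t_c^{\rm B}$ when $m=k+1$.*

For $m=3$ and $k=2$, numerical minimization of (32) gives $t_c^{\rm B}\approx1.29$, $t_c^{\rm F}\approx3.88$ and $x_c\approx1.37\,E_*$.

***Conclusions.*** For every fixed $k<m$, the leading particle diagrams give the correct exponential growth of the moments at all orders $o(l^k)$, for bosons and fermions alike. At large multiples of $l^k$ both this growth rate and the agreement between the two statistics fail. In the domain $k<m<2k$ the failure is a first-order transition, and it always occurs earlier for bosons. They can draw the energy of all $\binom mk$ interactions from a single $k$-particle state, which the Pauli principle forbids.

Three questions remain open here. Our statements concern $2n$-th roots, and the ratio of a moment to its limiting value may depart from one at lower orders. For $m\ge2k$ we have the scale $l^k$ but not the exact rate. For fermions with $k+2\le m<2k$ we have bounded (20) without evaluating it. At large $x$ that problem is closely related to whether Slater determinants maximize $\operatorname{tr}\rho^2$, as conjectured for $k=2$ in [21].

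---

[1] K. K. Mon and J. B. French, Ann. Phys. **95**, 90 (1975).

[2] L. Benet, T. Rupp and H. A. Weidenmüller, Ann. Phys. **292**, 67 (2001).

[3] T. Asaga, L. Benet, T. Rupp and H. A. Weidenmüller, Ann. Phys. **298**, 229 (2002).

[4] R. A. Small and S. Müller, arXiv:1401.0318.

[5] R. A. Small and S. Müller, arXiv:1412.2952.

[6] M. Vyas and V. K. B. Kota, J. Stat. Mech. (2019) 103103.

[7] J. Tall and S. Tomsovic, arXiv:2604.14522.

[8] E. Carro, L. Benet and I. Pérez Castillo, arXiv:2210.05730.

[9] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math. **234**, 419 (2023).

[10] I. Charlesworth and B. Collins, Arch. Math. **116**, 585 (2021).

[11] C.-F. Chen, J. Garza-Vargas and R. van Handel, arXiv:2412.00593.

[12] M. Maïda, Electron. J. Probab. **12**, 1131 (2007).

[13] A. Guionnet and J. Husson, ALEA **19**, 769 (2022); arXiv:2101.01983.

[14] A. Guionnet, J. Husson and J. Reker, arXiv:2512.15953 and arXiv:2610.25353.

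[15] A. J. Coleman, Rev. Mod. Phys. **35**, 668 (1963).

[16] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang, arXiv:2610.01982.

[17] D. Gao and S. Kunnawalkam Elayavalli, arXiv:2604.14106.

[18] J. Crisp and M. Laca, J. Aust. Math. Soc. **72**, 223 (2002).

[19] C. Bordenave and B. Collins, Ann. of Math. **190**, 811 (2019).

[20] A. Frieze and R. Kannan, Combinatorica **19**, 175 (1999).

[21] E. A. Carlen, E. H. Lieb and R. Reuvers, arXiv:1403.3816.
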